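# ASYMPTOTIC DISTRIBUTIONS FOR SOLUTIONS OF NONSMOOTH STOCHASTIC GENERALIZED EQUATIONS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampled generalized equations in a separable Hilbert space, with a strongly monotone mean and a maximal monotone constraint term. The sampled operators may be discontinuous and set-valued. Suppose they are square integrable, are maximal and strongly monotone up to a compact linear term, and satisfy a compactness condition at the true solution. Then bounded sample solutions agree to first order with the solution of the true equation shifted by one sample mean. No entropy condition or uniform law of large numbers is needed. A limit law, in general non-normal, follows when the true solution map is directionally differentiable. This gives a central limit theorem for kernel support vector machines with hinge loss, fixed regularization and a regular margin. Without the compactness condition the delta method can predict the wrong law. For single-valued operators that are Lipschitz in mean square, a one-pass recursion has the same expansion, even when the sampled equation has no solution.

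**Keywords:** stochastic programs, generalized equations, asymptotic distribution, random monotone operators, support vector machines, stochastic approximation.

## 1. Introduction

Regularized regression functions, support vector classifiers and optimal controls computed from scenarios are obtained by solving problems of the form

$$\text{find } x\in H \text{ such that } 0\in \frac1\nu\sum_{i=1}^{\nu}G(x,\xi_i)+N(x). \tag{1.1}$$

Here $H$ is a real separable Hilbert space, the $\xi_i$ are i.i.d., $G(\cdot,\xi)$ is typically the subdifferential of a loss, and $N$ is a maximal monotone operator carrying the constraints. Let $EG(x)$ be the set of expectations of selections of $G(x,\cdot)$, and put

$$J(z)=\{x\in H \mid z\in EG(x)+N(x)\}. \tag{1.2}$$

We assume throughout that $EG$ is strongly monotone on $\operatorname{dom}N$. The true solution is $x^*=J(0)$.

King [10] found the limit law of $\sqrt\nu(x^\nu-x^*)$, for solutions $x^\nu$ of (1.1), when $H=\mathbb R^n$, $G$ is a Lipschitz function, and a linearized equation has a unique solution. He applies a central limit theorem to the whole sampled function and then differentiates the solution with respect to that function. The first step is not generally available for the problems above. The operator $G$ jumps wherever the loss has a kink, and in infinite dimensions the uniform law of large numbers can fail even for affine $G$.

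We show that the central limit theorem is needed for only one random vector. Choose any measurable $g^*(\xi)\in G(x^*,\xi)$ with $-Eg^*\in N(x^*)$. The main result is the expansion

$$x^\nu=J(-\varepsilon^\nu)+o_P(\nu^{-1/2}),\qquad \varepsilon^\nu=\frac1\nu\sum_{i=1}^\nu g^*(\xi_i)-Eg^*, \tag{1.3}$$

in the norm of $H$, for solutions in a fixed ball (Theorem 4.1). There are two hypotheses on $G$.

- After addition of a compact linear operator, $G(\cdot,\xi)$ is maximal and strongly monotone, with square-integrable bounds.
- Its values along any sequence tending to $x^*$ are relatively compact.

In $\mathbb R^n$ the first hypothesis includes King's Lipschitz case, and the second is automatic. Both hold for ridge-regularized kernel methods with a bounded kernel and a convex Lipschitz loss, whatever the distribution of the data. Continuity is not assumed, and $G(x^*,\xi)$ may be multivalued with positive probability. If $J$ has directional derivatives $J'$ at $0$, then (1.3) gives the limit $J'(-c)$ with $c$ Gaussian.

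We also determine what can happen when either hypothesis is dropped. Without the second, $J'(-c)$ remains the only possible limit in the norm topology. But the errors need not be tight, and a single coordinate can converge to a non-normal law where the delta method predicts a normal one (Example 4.4). Without the first, (1.1) can be insoluble for every sample size, although King's assumptions hold in $\ell^2$ (Example 5.1). Nevertheless, whenever $G$ is single-valued and Lipschitz in mean square, a recursion that reads each observation once satisfies (1.3), for every maximal monotone $N$ (Theorem 5.2).

Earlier work falls into three groups. In finite dimensions, King's theory was continued by King and Rockafellar [11] and by Shapiro [21], who also compares the sampled problem with a linear perturbation of the true one. Convexity arguments handle nonsmooth losses with a twice differentiable expectation: see Niemiro [15], Hjort and Pollard [9], Koo et al. [12] for the linear support vector machine, and Brunel [4] for constraints. These arguments pass from pointwise to locally uniform convergence of convex functions, which requires finite dimension.

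In Hilbert space, Salim [19] and Milz [14] use monotonicity at a single point to obtain consistency and error bounds, and our identity (2.1) is of that kind. Limit laws are known for smooth problems, for example kernel methods with twice differentiable losses (Hable [8]) and optimal control (Aronna et al. [2]). Hable's theorem excludes the hinge and quantile losses.

For recursive methods, the averaging theorem of Polyak and Juditsky [17] was extended to constraints by Duchi and Ruan [7] and by Davis, Drusvyatskiy and Jiang [6]. They assume a nondegenerate smooth active manifold, and their limits are normal. We know of no earlier one-pass method proved to attain King's limit for a general maximal monotone $N$, even in $\mathbb R^n$.

Section 2 introduces the solution maps, and Section 3 contains the central estimate. The main theorem and its applications are in Section 4, and the recursion is in Section 5. Maximality and measurability are treated in an Appendix.

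## 2. Random Monotone Operators

An operator $T:H\rightrightarrows H$ is *strongly monotone with modulus* $\delta>0$ if
$$\langle y-y',x-x'\rangle\ge\delta|x-x'|^2\quad\text{for all } y\in T(x),\ y'\in T(x'),$$
and *monotone* if this holds with $\delta=0$. We use the following standard facts [3, 18].

- A monotone $T$ is maximal if and only if $T+\lambda I$ is onto for one, or equivalently every, $\lambda>0$ (Minty's theorem).
- A maximal monotone operator has closed convex values. Its graph is sequentially closed under norm convergence of $x$ and weak convergence of $y$.
- A sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other.
- A maximal monotone operator with modulus $\delta$ has a single-valued inverse, defined on $H$ and Lipschitz with constant $1/\delta$.

Let $(\Xi,\mathcal A,P)$ be the space of one observation. The probability space carrying the sample is taken to be complete. We call $M:H\times\Xi\rightrightarrows H$ *admissible with modulus* $\delta>0$ if:

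(i) each $M(\cdot,\xi)$ is maximal monotone with modulus $\delta$ and has domain $H$;

(ii) $(I+\tau M(\cdot,\xi))^{-1}x$ is measurable in $\xi$ for all $x\in H$ and $\tau>0$;

(iii) for each bounded $D\subset H$ there is $a\in L^2(P)$ with $|y|\le a(\xi)$ whenever $x\in D$ and $y\in M(x,\xi)$.

Given (i), condition (ii) holds if $M$ is a continuous function, or the subdifferential of a continuous convex function, that is measurable in $\xi$. In both cases the resolvent is a limit of approximate solutions picked from a countable dense set.

A *selection* of $M(x,\cdot)$ is a measurable $m$ with $m(\xi)\in M(x,\xi)$ a.s. We write $E^\nu$ for the average over $\xi_1,\dots,\xi_\nu$. In this section and the next, $M$ is admissible, $N$ is maximal monotone, and
$$S=(EM+N)^{-1},\qquad S^\nu=(E^\nu M+N)^{-1}.$$

**Proposition 2.1.**

(a) *The maps $S$ and $S^\nu$ are single-valued on $H$ and Lipschitz with constant $1/\delta$, and $S^\nu(z)$ is a measurable function of the sample.*

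(b) *Suppose that $X_k$ tends to a constant $x$ in $L^2(P;H)$, that $m_k\to m$ weakly in $L^2(P;H)$, and that $m_k(\xi)\in M(X_k(\xi),\xi)$ a.s. Then $m$ is a selection of $M(x,\cdot)$.*

(c) *If $z=Em+n$, where $m$ is a selection of $M(x,\cdot)$ and $n\in N(x)$, then almost surely*
$$x=S(z)=S^\nu(z+E^\nu m-Em). \tag{2.1}$$
*Consequently, for $z$ in any fixed bounded set,*
$$E|S^\nu(z)-S(z)|^2\le C/\nu. \tag{2.2}$$

**Proof.** Parts (a) and (b) are proved in the Appendix. In (c), the argument of $S^\nu$ equals $E^\nu m+n$, which belongs to $(E^\nu M+N)(x)$. This proves (2.1), and so $|S^\nu(z)-S(z)|\le|E^\nu m-Em|/\delta$. Since $S$ maps bounded sets to bounded sets, (iii) gives (2.2). □

The next proposition recovers $J$ from $S$ when $M$ differs from $G$ by a linear term.

**Proposition 2.2.** *Let $\bar K$ be a bounded linear operator such that $T=EM-\bar K+N$ is strongly monotone with modulus $\mu$. Then $J=T^{-1}$ is single-valued on $H$ and Lipschitz with constant $1/\mu$. For all $x,z,w\in H$,*
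$$x-S(\bar Kx+z)=w\iff x=w+J(\bar Kw+z). \tag{2.3}$$
*In particular, with $\kappa=1+\|\bar K\|/\mu$,*
$$|x-J(z)|\le\kappa\,|x-S(\bar Kx+z)|. \tag{2.4}$$

**Proof.** The operator $EM+N$ is maximal monotone (see the Appendix). For $\lambda>\|\bar K\|$, the map $x\mapsto(EM+N+\lambda I)^{-1}(z+\bar Kx)$ is therefore a contraction, so $T+\lambda I$ is onto. Thus $T$ is maximal, which gives the assertion about $J$. Both sides of (2.3) say that $\bar Kw+z\in T(x-w)$. The right side implies (2.4). □

## 3. Linearization of the Sampling Error

Suppose now that $S(0)=0$. Fix a selection $g^*$ of $M(0,\cdot)$ with $n^*:=-Eg^*\in N(0)$, and write
$$\varepsilon^\nu=E^\nu g^*-Eg^*,\qquad t=\nu^{-1/2}.$$
By (2.1), $S^\nu(\varepsilon^\nu)=0$. We want to show that the same shift $\varepsilon^\nu$ matches $S^\nu$ to $S$ at nearby points, with error $o_P(t)$.

Identity (2.1) gives an exact shift at each point, but it uses a different selection, and that selection need not approach $g^*$. We shall split $H$ into two orthogonal subspaces. Along one the selections do approach $g^*$, and along the other the solution cannot move.

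A sequence of random elements is *tight* if, for each $\eta>0$, one norm-compact set has probability at least $1-\eta$ under all their laws.

**Proposition 3.1.** *Let $\{z_\nu\}$ be a tight sequence of random elements of $H$, which may depend on the sample in any way, and put*
$$\hat u_\nu=t^{-1}S^\nu(\varepsilon^\nu+tz_\nu).$$
*Suppose that at least one of the following holds:*

(α) *for almost every $\xi$, every sequence $y_k\in M(x_k,\xi)$ with $x_k\to0$ is relatively compact;*

(β) *the sequence $\{\hat u_\nu\}$ is tight.*

*Then $|\hat u_\nu-t^{-1}S(tz_\nu)|\to0$ in probability.*

**Proof.** Since $|\hat u_\nu|\le|z_\nu|/\delta$, the sequence $\hat u_\nu$ is bounded in probability. Fix a nonrandom $z\in H$ and let $u_\nu=t^{-1}S(tz)$, so that $|u_\nu|\le|z|/\delta$. Write
$$tz=Em_\nu+n_\nu,$$
with $m_\nu$ a selection of $M(tu_\nu,\cdot)$ and $n_\nu\in N(tu_\nu)$. Put
$$d_\nu=m_\nu-g^*,\qquad w_\nu=\sqrt\nu\,(E^\nu d_\nu-Ed_\nu).$$
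By (iii), $|d_\nu|\le 2a$ for a fixed $a\in L^2(P)$. Hence $E|w_\nu|^2$ is bounded, and
$$E\langle w_\nu,h\rangle^2\le E\langle d_\nu,h\rangle^2\quad\text{for every } h\in H. \tag{3.1}$$

By (2.1), $tu_\nu=S^\nu(\varepsilon^\nu+tz+tw_\nu)$. Strong monotonicity of $E^\nu M+N$ now gives
$$\delta|u_\nu-\hat u_\nu|^2\le\langle z-z_\nu,u_\nu-\hat u_\nu\rangle+\langle w_\nu,u_\nu\rangle-\langle w_\nu,\hat u_\nu\rangle. \tag{3.2}$$
We shall prove that the last two terms tend to zero in probability. It will follow that $|u_\nu-\hat u_\nu|\le|z-z_\nu|/\delta+o_P(1)$, and hence
$$|\hat u_\nu-t^{-1}S(tz_\nu)|\le2|z-z_\nu|/\delta+o_P(1).$$
Letting $z$ run through a fine finite net of a compact set that contains $z_\nu$ with high probability then proves the proposition.

*Step 1: $\langle w_\nu,u_\nu\rangle\to0$.* Monotonicity gives $\langle d_\nu,u_\nu\rangle\ge0$ a.s. and $\langle n_\nu-n^*,u_\nu\rangle\ge0$. As $Ed_\nu+n_\nu-n^*=tz$, we obtain
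$$E|\langle d_\nu,u_\nu\rangle|\le t\langle z,u_\nu\rangle\to0.$$
Domination by $2a|z|/\delta$ upgrades this to convergence in mean square. Now use (3.1).

For the remaining term introduce the cone
$$\mathcal C=\{h\in H\mid\langle y,h\rangle\le0\ \text{ for all } y\in EM(0)+N(0)\}.$$

*Step 2: $\langle h,\hat u_\nu\rangle\to0$ in probability for $h\in\mathcal C^\perp$.* Let $y=Em+n$ belong to $EM(0)+N(0)$. Then $E^\nu m+n\in(E^\nu M+N)(0)$, so monotonicity gives
$$\langle y,\hat u_\nu\rangle\le\langle\varepsilon^\nu+tz_\nu-(E^\nu m-Em),\,\hat u_\nu\rangle=o_P(1).$$
The vectors $y$ for which the positive part $\langle y,\hat u_\nu\rangle_+$ tends to zero in probability form a convex cone. This cone is closed, because $\hat u_\nu$ is bounded in probability. It contains $EM(0)+N(0)$, so by the bipolar theorem it contains the polar of $\mathcal C$. In particular it contains $h$ and $-h$ for every $h\in\mathcal C^\perp$.

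*Step 3: $\langle w_\nu,h\rangle\to0$ in mean square for $h$ in the closed span of $\mathcal C$.* Take first $h\in\mathcal C$. Let $\chi_\nu(\xi)$ be the indicator of $\{\langle d_\nu(\xi),h\rangle>0\}$, and put $m_\nu^+=g^*+\chi_\nu d_\nu$. Then
$$m_\nu^+(\xi)\in M(\chi_\nu(\xi)\,tu_\nu,\ \xi)\quad\text{a.s.}$$
Using $|s|=2s_+-s$, we have
$$E|\langle d_\nu,h\rangle|=2\langle Em_\nu^++n^*,h\rangle+\langle Eg^*+n_\nu,h\rangle-t\langle z,h\rangle. \tag{3.3}$$
The sequence $m_\nu^+$ is bounded in $L^2(P;H)$, and its weak subsequential limits are selections of $M(0,\cdot)$ by Proposition 2.1(b). The sequence $n_\nu=tz-Em_\nu$ is bounded, and its weak subsequential limits lie in $N(0)$. Thus all weak subsequential limits of $Em_\nu^++n^*$ and of $Eg^*+n_\nu$ lie in $EM(0)+N(0)$.

By the definition of $\mathcal C$, the upper limit of (3.3) is at most zero. Domination gives $E\langle d_\nu,h\rangle^2\to0$. This extends to the closed span because $E|d_\nu|^2$ is bounded, and (3.1) applies.

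*Step 4: $\langle w_\nu,\hat u_\nu\rangle\to0$.* Choose an orthonormal basis $\{h_j\}$ of $H$, each member of which lies in $\mathcal C^\perp$ or in the closed span of $\mathcal C$. By Steps 2 and 3, each product $\langle w_\nu,h_j\rangle\langle h_j,\hat u_\nu\rangle$ tends to zero in probability.

Let $\Pi_k$ be the projection onto the orthogonal complement of $h_1,\dots,h_k$. The terms with $j>k$ contribute at most $|\Pi_kw_\nu|\,|\Pi_k\hat u_\nu|$, and $\Pi_k\to0$ uniformly on compact sets. Under (β), the second factor tends to zero in probability as $k\to\infty$, uniformly in $\nu$. Under (α), the sequence $\{d_\nu(\xi)\}$ is relatively compact for almost every $\xi$, so dominated convergence gives
$$\sup_\nu E|\Pi_kw_\nu|^2\le E\sup_\nu|\Pi_kd_\nu|^2\longrightarrow0.$$
In either case the other factor is bounded in probability, uniformly in $k$ and $\nu$. This completes the proof. □

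## 4. Asymptotics

We return to (1.1).

**Probabilistic Assumptions**

**P.1** There is a measurable map $K$ from $\Xi$ into the compact linear operators on $H$, with $E\|K(\xi)\|^2<\infty$, such that $M(x,\xi)=G(x,\xi)+K(\xi)x$ is admissible.

**P.2** For almost every $\xi$, every sequence $y_k\in G(x_k,\xi)$ with $x_k\to x^*$ is relatively compact.

**Analytical Assumptions**

**A.1** $EG$ is strongly monotone on $\operatorname{dom}N$, with modulus $\mu$.

**A.2** $N$ is maximal monotone.

By Proposition 2.2 with $\bar K=EK$, assumptions P.1 and A.1–2 make $J$ single-valued and Lipschitz. Thus $x^*$ and a selection $g^*$ as in (1.3) exist. Assumption P.2 holds if $G(\cdot,\xi)$ is a function continuous at $x^*$, and it is preserved on adding a locally bounded operator with finite-dimensional range. That range may depend on $\xi$.

**Theorem 4.1.** *Suppose P.1 and A.1–2 hold, and let $D$ be a closed ball of positive radius centered at $x^*$. Then (1.1) has a solution in $D$ with probability tending to one. Let $x^\nu$ be any random elements that, with probability tending to one, solve (1.1) and lie in $D$.*

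(a) *The sequence $\sqrt\nu\,|x^\nu-x^*|$ is bounded in probability.*

(b) *If P.2 holds, or if $\sqrt\nu(x^\nu-x^*)$ is tight, then for every choice of $g^*$,*
$$\sqrt\nu\,\bigl|x^\nu-J(-\varepsilon^\nu)\bigr|\longrightarrow0\quad\text{in probability}. \tag{4.1}$$

**Proof.** Translation of $x$ preserves the assumptions, so let $x^*=0$ and $D=\{|x|\le\rho\}$. Put $K^\nu=E^\nu K$. The compact operators form a separable Banach space. Hence $\bar K$ is compact, and $\|K^\nu-\bar K\|\to0$ a.s. by the strong law of large numbers.

A point $x$ solves (1.1) if and only if $x=S^\nu(K^\nu x)$. Equivalently,
$$x-S(\bar Kx)=\Delta^\nu(x),\qquad\text{where }\ \Delta^\nu(x)=S^\nu(K^\nu x)-S(\bar Kx).$$
We claim that for each $r>0$, with probability at least $1-C/r^2-o(1)$,
$$|\Delta^\nu(x)|\le\frac1{2\kappa}\max(|x|,rt)\quad\text{for all }x\in D, \tag{4.2}$$
where $C$ does not depend on $r$.

Let $\eta=1/(16\kappa)$, and let $Z$ be a finite $\eta\delta$-net of the image of the unit ball under $\bar K$. Take $\nu$ so large that $rt\le\rho$, and consider the radii $s_j=2^jrt\le2\rho$, $j\ge0$. By (2.2), the inequalities
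$$|S^\nu(s_jz)-S(s_jz)|\le\eta s_j\qquad\text{for all } j \text{ and all } z\in Z$$
hold outside an event of probability at most $\sum_jC'/(\nu s_j^2)\le C/r^2$. Suppose they hold and $\|K^\nu-\bar K\|\le\eta\delta$. The Lipschitz property of $S$ and $S^\nu$ then gives $|\Delta^\nu(x)|\le4\eta s_j$ for $|x|\le s_j$. Every $x\in D$ satisfies $|x|\le s_j\le2\max(|x|,rt)$ for some $j$, and (4.2) follows.

When (4.2) holds, the map
$$x\mapsto\Delta^\nu(x)+J(\bar K\Delta^\nu(x))$$
sends the ball of radius $rt$ into itself. It is continuous, and its image is relatively compact because $K^\nu$ and $\bar K$ are compact. By Schauder's theorem it has a fixed point, which solves (1.1) by (2.3). Moreover, (2.4) and (4.2) show that every solution in $D$ satisfies $|x|\le\frac12\max(|x|,rt)$, and so $|x|\le rt$. Since $r$ is arbitrary, existence and (a) follow. The solutions are the fixed points of a map that is continuous in $x$ and measurable in the sample, so they can be selected measurably.

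For (b), put $z_\nu=\sqrt\nu(K^\nu x^\nu-\varepsilon^\nu)$. This sequence is tight, by (a), the compactness of $\bar K$, the convergence of $K^\nu$, and the central limit theorem for square-integrable vectors in $H$ [1]. The corresponding $\hat u_\nu$ of Proposition 3.1 equals $\sqrt\nu\,x^\nu$ with probability tending to one. That proposition gives
$$x^\nu-S(K^\nu x^\nu-\varepsilon^\nu)=o_P(t).$$
By (a), we may replace $K^\nu$ by $\bar K$ here. Inequality (2.4) with $z=-\varepsilon^\nu$ yields (4.1). □

Let $c$ be a centered Gaussian element of $H$ with the covariance of $g^*$. Put $J_t(z)=(J(tz)-x^*)/t$ for $t>0$, and write $J'(z)=\lim_{t\downarrow0}J_t(z)$ when the limit exists in norm.

**Corollary 4.2.** *Suppose P.1 and A.1–2 hold, and let $x^\nu$ be as in Theorem 4.1.*

(a) *If P.2 holds, the bounded Lipschitz distance between the laws of $\sqrt\nu(x^\nu-x^*)$ and $J_{1/\sqrt\nu}(-c)$ tends to zero.*

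(b) *Suppose $J'(-c)$ exists a.s. Then $\sqrt\nu(x^\nu-x^*)$ converges in distribution in $H$ if and only if it is tight. Assumption P.2 is sufficient for convergence, and the only possible limit is $J'(-c)$.*

(c) *Suppose P.2 holds with every point of $H$ in place of $x^*$. For all $z$ outside a set that is null for every nondegenerate Gaussian measure, the solutions of the problem with $N-z$ in place of $N$ are asymptotically normal about $J(z)$.*

**Proof.** We have $\sqrt\nu\,\varepsilon^\nu\to c$ in distribution, and the maps $J_t$ have the common Lipschitz constant $1/\mu$. So (4.1) implies the conclusion of (a), and it implies convergence to $J'(-c)$ when that limit exists a.s. This proves (a) and (b), since convergent sequences are tight.

A Lipschitz map between separable Hilbert spaces is Gâteaux differentiable outside a set of the kind described in (c); see Phelps [16]. Apply (b) to the solution map $J(z+\cdot)$, whose derivative is then linear. □

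The derivative can be computed from the following rule. If $u_t\to u$, $z_t\to z$ and $tz_t\in(EG+N)(x^*+tu_t)$ as $t\downarrow 0$, then $J'(z)=u$, because $|J_t(z)-u_t|\le|z-z_t|/\mu$. For example, suppose that $EG$ is a function with Hadamard directional derivatives at $x^*$, and that $N$ has proto-derivative $N'$ at $(x^*,-EG(x^*))$. Then any solution $u$ of King's linearized equation
$$0\in c+(EG)'(x^*;u)+N'(u) \tag{4.3}$$
equals $J'(-c)$. If $N=0$ and $EG$ has a bounded linear Gâteaux derivative $A$ at $x^*$, the same rule gives $J'=A^{-1}$.

**Example 4.3 (kernel machines).** Let $H$ be a separable reproducing kernel Hilbert space with measurable feature map $\phi$, so that $f(x)=\langle f,\phi(x)\rangle$. Let $\xi=(X,Y)$ with $E|\phi(X)|^2<\infty$. For fixed $\lambda>0$, let $f^\nu$ minimize
$$\frac1\nu\sum_{i=1}^\nu\ell(Y_i,f(X_i))+\frac\lambda2|f|^2,$$
where $\ell$ is measurable, and is convex and uniformly Lipschitz in its second argument. Here
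$$G(f,\xi)=\lambda f+\partial\ell(Y,f(X))\,\phi(X).$$
Assumption P.1 holds with $K=0$, and A.1–2 hold with $N=0$. Assumption P.2 holds at every point, because the second term lies in a fixed segment for each $\xi$. Thus (4.1) and Corollary 4.2(a), (c) need no further condition on the distribution. In particular the data may put positive mass on the kinks of the loss.

Now take the hinge loss $\ell(y,s)=(1-ys)_+$, with $y=\pm1$ and $X\in\mathbb R^d$. Suppose that:

- $\phi$ is continuous and $H$ consists of $C^1$ functions, as for the Gaussian kernel;
- $P(X\in dx,Y=y)=p_y(x)\,dx$, with $p_y$ continuous and compactly supported;
- the true solution has $\nabla f^*\ne0$ on the margins $\Gamma_y=\{f^*=y\}\cap\operatorname{supp}p_y$.

Then, in the norm topology of $H$,
$$\sqrt\nu(f^\nu-f^*)\xrightarrow[\mathcal D]{}\mathcal N(0,A^{-1}\Sigma A^{-1}), \tag{4.4}$$
where $\Sigma$ is the covariance of $Y\phi(X)1\{Yf^*(X)<1\}$ and
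$$Au=\lambda u+\sum_{y=\pm1}\int_{\Gamma_y}u(x)\,\phi(x)\,\frac{p_y(x)}{|\nabla f^*(x)|}\,d\mathcal H^{d-1}(x).$$

To prove this, fix $u\in H$. For small $t$, the set $\{f^*+tu=y\}$ has zero $p_y$-measure, so
$$EG(f^*+tu)=\lambda(f^*+tu)-\sum_y y\int1\{y(f^*+tu)<1\}\,\phi\,p_y\,dx.$$
On the support of $p_y$, the indicator changes only near $\Gamma_y$. Use a partition of unity there, and local coordinates whose first member is $yf^*-1$. The moving boundary is then a graph of height $-tyu+o(t)$, uniformly. Since the integrand is norm continuous, the derivative at $t=0$ exists in norm and equals $Au$. Corollary 4.2(b) gives (4.4).

For regression at quantile level $\tau$, suppose the conditional distribution functions $F(\cdot\mid X)$ are uniformly Lipschitz and are a.s. differentiable at $f^*(X)$, with derivative $q(X)$. Then
$$EG(f)=\lambda f+E\bigl[(F(f(X)\mid X)-\tau)\phi(X)\bigr].$$
Dominated convergence gives (4.4) with $A=\lambda I+E[q(X)\,\phi(X)\otimes\phi(X)]$, where $\Sigma$ is now the covariance of $(1\{Y\le f^*(X)\}-\tau)\phi(X)$.

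**Example 4.4 (failure of the delta method).** Assumption P.2 cannot be omitted, even if only one coordinate of the solution is of interest.

Let $H=\mathbb R\oplus H_1\oplus H_2\oplus\cdots$ with $\dim H_m=2^{5m}$, and write $x=(s,y)$ with $s\in\mathbb R$. An observation consists of independent elements $\zeta,b_1,b_2,\dots$. Here $\zeta$ is standard normal, and $b_m$ is uniform on the signed vectors of an orthonormal basis of $H_m$. For $0<|\theta|\le1$ define the unit vector
$$b(\theta,\xi)=l^{-1/2}\sum_{l<m\le2l}b_m,\qquad l=l(\theta)=\lceil\log_2(2/|\theta|)\rceil,$$
and set $b(0,\xi)=0$. Let
$$f(x,\xi)=\sup_{|\theta|\le1}\Bigl\{\theta s-\tfrac12\theta^2+\langle b(\theta,\xi),y\rangle\Bigr\},\qquad G(x,\xi)=x+(\zeta,0)+\partial f(x,\xi),$$
and $N=0$. The function $f$ is convex, nonnegative and $\sqrt2$-Lipschitz. Its Gâteaux derivative at $0$ is zero, since $b(\theta,\xi)\to0$ weakly as $\theta\to0$. Assumptions P.1 and A.1–2 hold with $K=0$, $x^*=0$ and $g^*=(\zeta,0)$.

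For $|s|\le1$, the vector $(s,b(s,\xi))$ is a subgradient of $f$ at $(s,0)$, with mean $(s,0)$. Hence $J(z,0)=(z/2,0)$ for $|z|\le2$, and $J'(-c)$ has the normal law of $(-\zeta/2,0)$. We claim, however, that the first coordinate $s^\nu$ of the sample solution satisfies
$$\sqrt\nu\,s^\nu\xrightarrow[\mathcal D]{}u,\qquad\text{where }\ u+u\min(u^2/2,1)+\zeta=0. \tag{4.5}$$
This law is not normal.

With $t=\nu^{-1/2}$, the variable $s^\nu/t$ minimizes $\psi_\nu(u)+u^2/2+u\sqrt\nu E^\nu\zeta$, where
$$\psi_\nu(u)=\min_v\Bigl\{\sum_{i=1}^\nu f((tu,tv),\xi_i)+\tfrac12|v|^2\Bigr\}.$$
Fix $u\ne0$. The probability that two observations use the same axis in some block $m>l(\theta)$ is at most $\nu^2|\theta|^5$. We may therefore assume that this does not happen for $\theta=t$ or $\theta=tu$.

For a lower bound, use $\theta=tu$ in every term, or $\theta=0$ in every term. The vectors $b(tu,\xi_i)$ are orthonormal, so the sum is at least $(u^2/2-|v|)_+$.

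For an upper bound, take $v=-rt\sum_jb(t,\xi_j)$ with $r\ge0$, so that $|v|=r$. The sum then equals
$$\sup_{|\vartheta|\le1/t}\bigl\{\vartheta u-\tfrac12\vartheta^2-r\,\omega_t(\vartheta)\bigr\},\qquad\omega_t(\vartheta)=\langle b(t\vartheta,\xi),b(t,\xi)\rangle.$$
The number $\omega_t(\vartheta)$ is nonrandom and lies in $[0,1]$. It tends to $1$ uniformly on compact subsets of $\mathbb R\setminus\{0\}$, because $l(t\vartheta)-l(t)$ stays bounded there while $l(t)\to\infty$. So the supremum tends to $(u^2/2-r)_+$.

Since also $\psi_\nu(0)=0$, we have for every $u$, in probability,
$$\psi_\nu(u)\to\psi(u)=\min_{r\ge0}\{(u^2/2-r)_++r^2/2\},\qquad\psi'(u)=u\min(u^2/2,1).$$
These are convex functions of one variable, and $\sqrt\nu E^\nu\zeta$ is standard normal. The minimizers therefore converge in distribution [9], which proves (4.5).

**Remark 4.5.** The limit theorem of King [10; Theorem 4.1] is contained in Corollary 4.2(b). If $g(\cdot,\xi)$ is Lipschitz on $\mathbb R^n$ with constant $a(\xi)$ and satisfies his integrability conditions, then P.1 holds with $K=(a+1)I$. If it is Lipschitz only on a ball about $x^*$, compose it with the projection onto that ball and add the ball's normal cone to $N$. Every cluster point of the bounded family $J_t(-c)$ solves his contingent equation, so his uniqueness hypothesis implies that $J'(-c)$ exists a.s.

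## 5. Recursive Solutions

In infinite dimensions a Lipschitz function need not satisfy P.1, and then (1.1) may be useless. The following example uses the unobserved-coordinate device of Shalev-Shwartz et al. [20].

**Example 5.1.** Let $H=\ell^2$ and $N=0$, let $\xi=(\xi^j)$ be a sequence of independent fair $\{0,1\}$ variables, and put
$$g(x,\xi)_j=\xi^jx_j-2^{-j}.$$
This is the gradient of a convex quadratic and is $1$-Lipschitz. Its mean is strongly monotone. But almost surely some $j$ has $\xi_1^j=\dots=\xi_\nu^j=0$, and then (1.1) has no solution. Thus compactness of $K$ cannot be dropped from P.1.

If $x$ is added to $g$, all the assumptions of Section 4 hold. The uniform law of large numbers still fails on every ball, since the linear part of $E^\nu g-Eg$ has norm $1/2$.

The expansion (1.3) can be attained in such cases without solving (1.1). Given any $x_1\in\operatorname{dom}N$ and any $\gamma>0$, put $\gamma_k=\gamma/\sqrt k$ and $v_1=g(x_1,\xi_1)$, and define
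$$\begin{aligned}
x_{k+1}&=(I+\gamma_kN)^{-1}(x_k-\gamma_kv_k), && k\ge1,\\
v_k&=g(x_k,\xi_k)+\tfrac{k-1}{k}\bigl(v_{k-1}-g(x_{k-1},\xi_k)\bigr), && k\ge2.
\end{aligned} \tag{5.1}$$
When $N$ is a normal cone, the first line is a projection. The second line is the recursive estimator used by Cutkosky and Orabona [5]. With these weights it was analyzed for smooth unconstrained problems by Li, Mou, Wainwright and Jordan [13].

**Theorem 5.2.** *Let $G=g$ be single-valued and jointly measurable, and let A.1–2 hold. Suppose that for all $x,x'$ in the closure of $\operatorname{dom}N$,*
$$E|g(x,\xi)|^2<\infty,\qquad E|g(x,\xi)-g(x',\xi)|^2\le L^2|x-x'|^2.$$
*Then $J$ is single-valued and Lipschitz on $H$, and with $g^*=g(x^*,\cdot)$ the iterates (5.1) satisfy*
$$E\bigl|x_{\nu+1}-J(-\varepsilon^\nu)\bigr|^2=O(\nu^{-3/2}). \tag{5.2}$$
*In particular, if $J'(-c)$ exists a.s., then $\sqrt\nu(x_{\nu+1}-x^*)\to J'(-c)$ in distribution.*

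**Proof.** Write $\bar g=Eg$. For small $\tau>0$, the map $x\mapsto(I+\tau N)^{-1}(x-\tau\bar g(x)+\tau z)$ is a contraction of the closure of $\operatorname{dom}N$. So $J(z)$ is nonempty, and by A.1 the map $J$ is single-valued with Lipschitz constant $1/\mu$.

Put
$$r_k=(x_k-x_{k+1})/\gamma_k,\qquad e_k=v_k-\bar g(x_k),\qquad\epsilon_k(x)=g(x,\xi_k)-\bar g(x).$$
By induction, $\rho_k=E|r_k|^2$ and $\sigma_k=E|e_k|^2$ are finite. The definition of $v_k$ gives $ke_k=\eta_1+\dots+\eta_k$, where
$$\eta_k=\epsilon_k(x_k)+(k-1)\bigl(\epsilon_k(x_k)-\epsilon_k(x_{k-1})\bigr).$$
The $\eta_k$ are martingale differences, since $x_k$ depends only on $\xi_1,\dots,\xi_{k-1}$.

The vector $n_{k+1}=r_k-v_k$ belongs to $N(x_{k+1})$. For $k\ge2$, monotonicity of $N$ gives $\langle n_{k+1}-n_k,r_k\rangle\le0$, and hence $|r_k|\le|v_k+n_k|$. In terms of
$$p_k=r_{k-1}+\bar g(x_k)-\bar g(x_{k-1}),$$
we therefore have
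$$|r_k|\le\bigl|p_k+(\eta_k-e_{k-1})/k\bigr|,\qquad x_k=J(p_k-e_{k-1}). \tag{5.3}$$
The second relation holds because $p_k-e_{k-1}=\bar g(x_k)+n_k$. Since $x_k-x_{k-1}=-\gamma_{k-1}r_{k-1}$, assumption A.1 also gives
$$|p_k|^2\le(1-2\mu\gamma_{k-1}+L^2\gamma_{k-1}^2)\,|r_{k-1}|^2. \tag{5.4}$$

From now on $k$ is large, so that $|p_k|\le|r_{k-1}|$. By (5.3), $|x_k-x^*|\le(|r_{k-1}|+|e_{k-1}|)/\mu$. Therefore
$$E|\eta_k-\epsilon_k(x^*)|^2\le2L^2E|x_k-x^*|^2+2L^2k^2\gamma_{k-1}^2\rho_{k-1}\le C(\sigma_{k-1}+k\rho_{k-1}). \tag{5.5}$$

Square the inequality in (5.3) and take expectations. The term $\eta_k$ is orthogonal to the others, and
$$|p_k-e_{k-1}/k|^2\le(1+\alpha)|p_k|^2+(1+1/\alpha)|e_{k-1}|^2/k^2,\qquad\alpha=\mu\gamma_{k-1}/2.$$
With (5.4) and (5.5), and a larger $C$, this gives the first of the following inequalities for all large $k$. The second follows from (5.5) and the orthogonality of the $\eta_k$.
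$$\rho_k\le(1-\mu\gamma k^{-1/2})\rho_{k-1}+Ck^{-3/2}\sigma_{k-1}+Ck^{-2},$$
$$k^2\sigma_k\le(k-1)^2\sigma_{k-1}+C(1+\sigma_{k-1}+k\rho_{k-1}).$$

Let $B=6C/(\mu\gamma)$. We claim that for some $A\ge\max(1,2C)$ and all large $k$,
$$\sigma_k\le A/k,\qquad\rho_k\le AB\,k^{-3/2}. \tag{5.6}$$
Suppose these bounds hold at $k-1$. For $k$ beyond a threshold that does not depend on $A$,
$$\rho_k\le AB\bigl(k^{-3/2}-\tfrac12\mu\gamma k^{-2}\bigr)+3ACk^{-2}=ABk^{-3/2},$$
$$k^2\sigma_k\le A(k-1)+C+A/2\le Ak.$$
Choosing $A$ so that (5.6) holds at the threshold proves the claim.

By (5.5), (5.6) and orthogonality,
$$E|e_\nu-\varepsilon^\nu|^2=\nu^{-2}\sum_{k\le\nu}E|\eta_k-\epsilon_k(x^*)|^2=O(\nu^{-3/2}).$$
Also $E|p_{\nu+1}|^2=O(\nu^{-3/2})$. Since $x_{\nu+1}=J(p_{\nu+1}-e_\nu)$, we obtain (5.2). The limit law follows as in Corollary 4.2. □

**Remark 5.3.** The recursion needs no knowledge of $\mu$, of $L$ or of the active constraints, and strict complementarity plays no role. When the hypotheses of Theorems 4.1(b) and 5.2 both hold, it differs from the solution of (1.1) by $o_P(\nu^{-1/2})$, whether or not a limit law exists. In Example 5.1 it is asymptotically normal. Compared with averaged stochastic approximation [6], it uses two evaluations of $g$ per observation instead of one, and it requires $N$ to be monotone. Its Lipschitz hypothesis excludes the hinge loss.

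## Appendix

We prove parts (a) and (b) of Proposition 2.1 by standard arguments. Recall from [3] that the Yosida approximation $M_\tau=\tau^{-1}(I-(I+\tau M)^{-1})$ is Lipschitz and satisfies $M_\tau(x)\in M(x-\tau M_\tau(x))$. As $\tau\downarrow0$, $M_\tau(x)$ tends to the element of least norm in $M(x)$. By (ii), selections of $M(x,\cdot)$ therefore exist.

*Closedness.* Define a monotone operator on $L^2(P;H)$ by
$$\mathcal M(X)=\{m\in L^2(P;H)\mid m(\xi)\in M(X(\xi),\xi)\text{ a.s.}\}.$$
Given $W\in L^2(P;H)$, the function $X(\xi)=(I+M(\cdot,\xi))^{-1}W(\xi)$ is measurable. It satisfies $|X|\le|W|+a$, where $a$ bounds $M(0,\cdot)$. So $I+\mathcal M$ is onto, and $\mathcal M$ is maximal. The closedness of its graph is assertion (b).

*Maximality.* For constant $x$, the set $\mathcal M(x)$ is nonempty, closed, convex and bounded. Hence $EM(x)$ is nonempty, convex and weakly compact.

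Suppose $\langle y-y_0,x-x_0\rangle\ge0$ for all $y\in EM(x)$ and all $x$. Given $h\in H$, choose selections $m_k$ of $M(x_0+h/k,\cdot)$. By (b), a subsequence converges weakly to a selection $m$ of $M(x_0,\cdot)$, and $\langle Em-y_0,h\rangle\ge0$. Thus $y_0$ cannot be strictly separated from $EM(x_0)$, so it belongs to that set. This shows that $EM$ is maximal.

Since $EM$ and each $M(\cdot,\xi_i)$ have domain $H$, the sums $EM+N$ and $E^\nu M+N$ are maximal. Both have modulus $\delta$, so their inverses are as stated in (a).

*Measurability.* The operator $M_\tau$ has modulus $\delta/(1+\tau\delta)$. The solution $x^\tau$ of $z\in E^\nu M_\tau(x)+N(x)$ is therefore the limit of a contraction iteration like the one opening the proof of Theorem 5.2. Hence it is measurable.

Let $x=S^\nu(z)$, and write $z=\nu^{-1}\sum_i m_i+n$ with $m_i\in M(x,\xi_i)$ and $n\in N(x)$. Put $m_i^\tau=M_\tau(x^\tau,\xi_i)$. Adding the monotonicity inequalities for $N$ and the $M(\cdot,\xi_i)$ gives
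$$\sum_{i=1}^\nu\Bigl(\delta|x^\tau-x-\tau m_i^\tau|^2+\tau\langle m_i^\tau-m_i,m_i^\tau\rangle\Bigr)\le0.$$
It follows first that $\sum_i|m_i^\tau|^2\le\sum_i|m_i|^2$, and then that $x^\tau\to x$ as $\tau\downarrow0$. So $S^\nu(z)$ is measurable. □
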